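# Gaussian Limits of Monte Carlo Dropout in Wide Trained Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo (MC) dropout estimates the uncertainty of a neural network (NN) by sampling masks while the weights stay fixed. Sicking et al. (2020) showed that the resulting distribution becomes Gaussian in wide untrained NNs and left the trained case open. We prove a Gaussian process limit for trained NNs with any Lipschitz activation, and show that its covariance does not depend on the training data. For bounded smooth activations and width $n$, the limit holds simultaneously for all parameters within operator distance $o(\sqrt n)$ of the initialization. This radius is optimal, and so is the dependence of our error bound on the width. The main tool is a normal approximation bound for deterministic weights, which also yields Gaussianity under feature learning. Explicit non-Gaussian limits show where these results end.

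## 1. Introduction

MC dropout (Gal & Ghahramani, 2016) turns a trained NN into a predictive distribution by keeping dropout switched on at test time. It is cheap and widely used, but its variance need not behave like that of a Bayesian posterior (Osband, 2016; Verdoja & Kyrki, 2020). Sicking et al. (2020) asked which distribution it produces in a wide NN. For one fixed draw of independent Gaussian weights, they showed that the pre-activations converge to uncorrelated Gaussians. They suggested that this should survive gradient descent, since the weights move by $o(\sqrt n)$ in operator norm, and left the proof open.

In this paper we (i) prove the limit theorem for trained NNs, identify its covariance and, for bounded smooth activations, give a rate (Sec. 2). (ii) We then drop all randomness of the weights and bound the distance to a Gaussian by two quantities that can be measured on a given NN. This reaches the feature learning regime, where the weights move by order $\sqrt n$ (Sec. 3). (iii) We show that the radius and the rate in the width are optimal, and that the condition $o(\sqrt n)$ alone is not sufficient for ReLU (Sec. 4).

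## 2. Theoretical Analysis of Trained Neural Networks

We use the model of Sicking et al. (2020). With $g^{(0)}=x\in\mathbb R^d$, let

$$f^{(\nu)}=A^{(\nu)}g^{(\nu-1)}+b^{(\nu)},\qquad A^{(\nu)}=\frac{W^{(\nu)}}{\sqrt{h_{\nu-1}}},\qquad g^{(\nu)}=z^{(\nu)}\odot\phi(f^{(\nu)}). \tag{1}$$

The hidden layers $\nu=1,\dots,k$ have widths $n\le h_\nu\le\Lambda n$, while $h_0=d$ and $h_{k+1}=L$ are fixed. The mask $Z=(z^{(\nu)}_j)$ has independent Bernoulli entries with keep rate $q=1-p\in(0,1)$, and is shared by all inputs. The activation $\phi$ is Lipschitz and not identically zero. We call it *regular* if it is $C^4$ and bounded together with its first four derivatives, as tanh and the sigmoid are.

The initialization $\theta_0$ has independent $\mathcal N(0,1)$ weights and biases. With $\|\cdot\|$ denoting Euclidean and operator norms, put

$$\|\theta-\theta_0\|=\max_\nu\max\big\{\|W^{(\nu)}-W_0^{(\nu)}\|,\ \|b^{(\nu)}-b_0^{(\nu)}\|\big\}.$$

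Most previous work takes the distribution over the weights. This applies to the classical limits (Neal, 1996; Lee et al., 2018; Matthews et al., 2018) and to their quantitative versions (Bordino et al., 2023; Basteri & Trevisan, 2024; Celli, 2026; Giovagnini et al., 2026; Agazzi et al., 2026). With fixed weights and Gaussian inputs, Goldt et al. (2021) prove a central limit theorem for one nonlinear layer, and Wu et al. (2026) approximate the mean output of deep untrained NNs. Maass & Chizat (2026) study dropout during training. To our knowledge, the theorem of Sicking et al. (2020) is still the closest result on the distribution over masks. Its proof needs independent weights, which training destroys.

To describe the limit, let $\Phi(a,b,c)=\mathbf E\,\phi(u)\phi(v)$ for centered jointly Gaussian $u,v$ with variances $a,b$ and covariance $c$. Starting from $K^{(1)}(x,x')=\tilde K^{(1)}(x,x')=1+x^\top x'/d$, define

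$$\begin{aligned}K^{(\nu+1)}(x,x')&=1+q\,\Phi\big(K^{(\nu)}(x,x),K^{(\nu)}(x',x'),K^{(\nu)}(x,x')\big),\\ \tilde K^{(\nu+1)}(x,x')&=1+q^2\,\Phi\big(K^{(\nu)}(x,x),K^{(\nu)}(x',x'),\tilde K^{(\nu)}(x,x')\big),\end{aligned}\tag{2}$$

and $\Sigma^{(\nu)}=K^{(\nu)}-\tilde K^{(\nu)}$. These are the signal propagation recursions for shared and for independent masks, cf. Schoenholz et al. (2017).

A *query* consists of a layer $2\le\nu\le k+1$, neurons $i_1,\dots,i_m$ of that layer, and inputs $x_1,\dots,x_m$ in $\mathcal X=\{x:\|x\|^2\le\alpha d\}$. Let

$$\bar F_\theta=\big(f^{(\nu)}_{i_r}(x_r)-\mathbf E_Zf^{(\nu)}_{i_r}(x_r)\big)_{r\le m}$$

be its dropout fluctuation at fixed parameters $\theta$. Let $N_\Sigma$ be centered Gaussian with covariances $\mathbf 1\{i_r=i_s\}\,\Sigma^{(\nu)}(x_r,x_s)$. We use the distance $d_3(X,Y)=\sup|\mathbf E\varphi(X)-\mathbf E\varphi(Y)|$, taken over $\varphi\in C^3(\mathbb R^m)$ whose partial derivatives of orders $0$ to $3$ are bounded by one. It metrizes weak convergence.

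Constants $C,c>0$ may depend on $k,d,L,q,\phi,\alpha,\Lambda,m$, but never on $n$. A statement holds *with high probability* (w.h.p.) if, for every $P$, its constants can be chosen so that it fails with probability at most $Cn^{-P}$. Our main result is the following.

**Theorem 1.** *Let $\operatorname{err}(\theta)=d_3(\bar F_\theta,N_\Sigma)+\big(\mathbf E_Z\|\bar F_\theta-\bar F_{\theta_0}\|^2\big)^{1/2}$.*

*(a) Let $\phi$ be Lipschitz. For every fixed query and every $R<\infty$, almost surely*

$$\sup_{\|\theta-\theta_0\|\le R}\operatorname{err}(\theta)\longrightarrow0\qquad(n\to\infty).$$

*(b) Let $\phi$ be regular. W.h.p. over $\theta_0$, simultaneously for all $\varepsilon\in(0,1]$, all $\theta$ with $\|\theta-\theta_0\|\le\varepsilon\sqrt n$, and all queries of size $m$,*

$$\operatorname{err}(\theta)\le C\left(\sqrt{\frac{\log n}{n}}+\varepsilon\sqrt{\log\frac e\varepsilon}\right).$$

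The proof is in Appendix B. The theorem of Sicking et al. (2020) corresponds to part (a) with $R=0$ and a single input. In that case our proof does not use the upper bound on the widths.

Because the bounds are uniform, $\theta$ may depend on $\theta_0$ and the data in any way. Consider in particular the updates

$$\theta_{t+1}=\theta_t-\lambda_t\nabla_\theta\,\ell_t\big(f^{(k+1)}(x_t)\big),\qquad x_t\in\mathcal X,\quad \lambda_t\geq 0, \tag{3}$$

or their averages over batches, with or without dropout during training. We assume that the gradients $\nabla\ell_t$ are uniformly bounded, as for cross-entropy, and call $T=\sum_t\lambda_t$ the training time.

**Corollary 1.** *After training by (3), $\bar F_\theta$ almost surely converges in distribution to $N_\Sigma$ if $T$ is bounded, or if $\phi$ is regular and $T=o(\sqrt n)$. For regular $\phi$, the same holds for gradient flow on any smooth loss $\mathcal L\ge0$, provided $T\mathcal L(\theta_0)=o(n)$.*

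Such training can change the mean prediction, but it leaves the fluctuation asymptotically unchanged as a function of the mask. The limiting variance is $\Sigma^{(\nu)}(x,x)\ge pq\,\mathbf E\phi(u)^2>0$, with $u\sim\mathcal N(0,K^{(\nu-1)}(x,x))$, whether or not $x$ is a training point. Ziyin et al. (2022) show that the variance on the training set vanishes in wide optimized NNs. In model (1) with regular $\phi$, such an effect therefore requires a displacement of order at least $\sqrt n$.

## 3. Deterministic Weights and Feature Learning

Theorem 1(b) rests on a bound that involves no initialization. For a pre-activation $f_i^{(\nu)}(x)$, define the *sensitivity*

$$\kappa(z)=\max_{1\le\mu<\nu}\max_j\left|\frac{\partial f_i^{(\nu)}(x)}{\partial g^{(\mu)}_j}\right|,\qquad\bar\kappa=\big(\mathbf E_Z\,\kappa(Z)^2\big)^{1/2}.$$

For a query, $\kappa(z)$ is the maximum over its $m$ entries. Let $N_\theta$ be the centered Gaussian vector with the covariance of $\bar F_\theta$.

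**Theorem 2.** *Let $\phi$ be regular. Let the widths, inputs and parameters be arbitrary, subject to $\|A^{(\mu)}\|\le M$ for $2\le\mu\le\nu$. Then*

$$d_3(\bar F_\theta,N_\theta)\le C\bar\kappa,$$

*where $C$ depends only on $k,q,\phi,m,M$. If $m=1$, then $\mathbf P_Z(|\bar F_\theta|>t)\le2e^{-t^2/C}$. If moreover the variance $\sigma^2$ is positive, then $\bar F_\theta/\sigma$ is within Wasserstein-1 distance $C\bar\kappa/\sigma^3$ of $\mathcal N(0,1)$.*

Thus, at bounded operator norms, correlations between weights can prevent a Gaussian limit only by making single neurons influential. The proof in Appendix A uses a second-order Poincaré argument, due to Chatterjee (2008, 2009) and developed for binary variables by Nourdin et al. (2010) and Krokowski & Thäle (2017). Our contribution is to bound the matrix of second differences in the mask by $C\kappa(z)$ in operator norm. Liu et al. (2020) control the Hessian in the weights by a similar maximum norm. A mask entry changes by a whole unit, so here the higher Taylor terms must be controlled too.

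We apply Theorem 2 to training in the maximal update scaling of Yang & Hu (2021),

$$\theta_{t+1}=\theta_t-\lambda n\,\nabla_\theta\,\ell_t\big(n^{-1/2}f^{(k+1)}(x_t)\big),\qquad x_t\in\mathcal X. \tag{4}$$

A single step can now move the parameters by order $\sqrt n$. We assume that the $\nabla\ell_t$ are uniformly bounded and uniformly Lipschitz, and that data and training masks are independent of $\theta_0$. Averages over batches of fixed size are allowed.

**Theorem 3.** *Let $\phi$ be regular.*

*(a) Fix $\lambda>0$, a number of steps $t$ of (4), and a query. There is $\gamma=\gamma(k,t)$ such that w.h.p.*

$$d_3(\bar F_{\theta_t},N_{\theta_t})\le C\,(\log n)^\gamma/\sqrt n .$$

*(b) Fix $M$. W.h.p., for all $\theta$ with $\max_{\mu\ge2}\|A^{(\mu)}\|\le M$, all $x\in\mathbb R^d$ and all $\nu\ge2$,*

$$\sum_{i=1}^{h_\nu}d_3(\bar f_i,N_i)^2\le C\Big(\log n+\frac1n\sum_{\mu=2}^\nu\|W^{(\mu)}-W_0^{(\mu)}\|_F^2\Big).$$

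*Here $\bar f_i=f_i^{(\nu)}(x)-\mathbf E_Zf_i^{(\nu)}(x)$, and $N_i$ is centered Gaussian with the same variance. The constants also depend on $\lambda$, $t$ and the losses in (a), and on $M$ in (b).*

Part (a) covers every neuron, including the outputs. Part (b) applies to any optimizer: if the norms $\|A^{(\mu)}\|$ stay bounded and the mean squared change per weight vanishes, then all but $o(n)$ hidden neurons are asymptotically Gaussian. Both parts are proven in Appendix C.

## 4. Marking the Boundary - Non-Gaussian Limits

We first ask how far Theorem 1 can be extended.

**Proposition 1.** *Fix $x\in\mathcal X$ and consider single neurons of layer $2$.*

*(i) For every $\varepsilon>0$, almost surely there are parameters with $\|\theta-\theta_0\|\le\varepsilon\sqrt n$ for which $\bar F_\theta$ has a non-Gaussian limit.*

*(ii) For ReLU, this already happens with $\|\theta-\theta_0\|\le\varepsilon n^{1/4}$.*

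*(iii) Let $\phi$ be regular and $k\ge2$. W.h.p., some neuron has $d_3(\bar F_{\theta_0},N_\Sigma)\ge c\sqrt{\log n/n}$. Moreover, for every $\varepsilon\in(0,1]$, some $\theta$ with $\|\theta-\theta_0\|\le\varepsilon\sqrt n$ has $d_3(\bar F_\theta,N_\Sigma)\ge c\varepsilon-C\sqrt{\log n/n}$.*

The proof is in Appendix D. It shows that Theorem 1(b) is optimal up to the factor $\sqrt{\log(e/\varepsilon)}$.

Two toy networks show that the hypotheses of Theorem 2 cannot be dropped. Take two hidden layers of even width $n$, with $W^{(1)}=0$, $b^{(1)}_j=1$ and all other biases zero. The variables $S_\mu=n^{-1/2}\sum_j(-1)^jz_j^{(\mu)}$, $\mu=1,2$, converge to independent centered Gaussians.

**Large operator norm.** For $\phi=\tanh$ and $w^{(2)}_{ij}=w^{(3)}_{1j}=(-1)^j$, we have $\bar\kappa^2\le2/n$ but $M=\sqrt n$. The output is $S_2\tanh(\tanh(1)S_1)$. Its limit is a Gaussian times an independent factor of non-constant modulus, so its kurtosis exceeds three. This is the product mechanism described by Sicking et al. (2020).

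**A kink.** For $\phi(u)=\min(|u|,1)$, $w^{(2)}_{ij}=(-1)^j/\sqrt n$ and $w^{(3)}_{1j}=1$, we have $M=1$ and $\bar\kappa\le n^{-1/2}$, with $\phi'=0$ at the kinks. The output is $|S_1|\,n^{-1}\sum_jz_j^{(2)}$, which has a half-normal limit.

## 5. Discussion

We proved that MC dropout in wide NNs remains Gaussian after training. Close to the initialization, its covariance is the explicit kernel $\Sigma^{(\nu)}$ and carries no information about the data. For regular activations, Gaussianity also survives any fixed number of feature learning steps. At fixed depth, a non-Gaussian limit then needs a diverging operator norm or a sensitivity that does not vanish. Both can be measured, which suggests a way to examine the heavy tails that Sicking et al. (2020) observed after long training with Adam.

Several questions remain open. Theorem 1(a) has no rate, and the critical radius for ReLU is only located between $O(1)$ and $n^{1/4}$. Theorem 3(a) neither identifies the covariance nor allows a growing number of steps. Finally, our constants grow quickly with depth.

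## A. Central Limit Theorem for Deterministic Weights

Let $\mathcal I$ be the set of hidden neurons, so that masks lie in $\{0,1\}^{\mathcal I}$. For $a\in\mathcal I$, let $z^a$ be $z$ with entry $a$ flipped, and let $Z^{(a)}$ be $Z$ with entry $a$ resampled. Put $\Delta_aU(z)=U(z^a)-U(z)$ and $\sigma_a=1-2z_a$. We use the following standard inequalities (Boucheron et al., 2013; Vershynin, 2018).

- **(T1)** $\operatorname{Var}U\le\frac12\sum_a\mathbf E(U(Z)-U(Z^{(a)}))^2\le\mathbf E\sum_a(\Delta_aU)^2$. If $\sum_a(\Delta_aU)^2\le v$ everywhere, then $\mathbf P(|U-\mathbf EU|>t)\le2e^{-t^2/(2v)}$.
- **(T2)** For a set $\mathcal A$ of masks and the Hamming distance, $\mathbf P(\mathcal A)\,\mathbf P(\operatorname{dist}(Z,\mathcal A)\ge t)\le e^{-t^2/(2|\mathcal I|)}$.
- **(T3)** A $\lambda$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2\lambda^2)}$. A standard Gaussian $h\times h'$ matrix has expected norm at most $\sqrt h+\sqrt{h'}$.
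- **(T4)** An average of $h$ independent variables of bounded sub-exponential norm deviates from its mean by more than $t\le1$ with probability at most $2e^{-cht^2}$. The same holds for $\xi^\top S\xi/h$, where $\xi\in\mathbb R^h$ is standard Gaussian and $\|S\|\le C$.

In this appendix, constants depend only on $k,q,\phi,m,M$.

### A.1. Backpropagation

Fix a target neuron $i$ in layer $\nu$. Given *slopes* $s^{(\mu)}\in\mathbb R^{h_\mu}$, with entries bounded by the Lipschitz constant of $\phi$, define

$$\delta^{(\nu)}=e_i,\qquad\beta^{(\mu)}=A^{(\mu+1)\top}\delta^{(\mu+1)},\qquad\delta^{(\mu)}=s^{(\mu)}\odot\beta^{(\mu)}\qquad(1\le\mu<\nu). \tag{5}$$

All these vectors have norm at most $C$. Unless stated otherwise, $s^{(\mu)}=z^{(\mu)}\odot\phi'(f^{(\mu)})$, where $\phi'=0$ at points of non-differentiability. Then $\kappa(z)=\max_\mu\|\beta^{(\mu)}\|_\infty$.

**Lemma 1.** *(i) If $u^{(1)}=y^{(1)}$ and $u^{(\mu+1)}=A^{(\mu+1)}(s^{(\mu)}\odot u^{(\mu)}+r^{(\mu)})+y^{(\mu+1)}$, then*

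$$u_i^{(\nu)}=\sum_{\mu<\nu}\langle\beta^{(\mu)},r^{(\mu)}\rangle+\sum_{\mu\le\nu}\langle\delta^{(\mu)},y^{(\mu)}\rangle.$$

*(ii) Let $\beta',\delta'$ belong to other matrices $A'$ of norm at most $M$ and other slopes $s'$. In every layer,*

$$\|\beta'-\beta\|+\|\delta'-\delta\|\le C\max_{1\le\mu<\nu}\Big(\|A'^{(\mu+1)}-A^{(\mu+1)}\|+\|(s'^{(\mu)}-s^{(\mu)})\odot\beta^{(\mu)}\|\Big).$$

*Proof.* For (i), sum over $\mu$ the identity

$$\langle\delta^{(\mu+1)},u^{(\mu+1)}\rangle=\langle\delta^{(\mu)},u^{(\mu)}\rangle+\langle\beta^{(\mu)},r^{(\mu)}\rangle+\langle\delta^{(\mu+1)},y^{(\mu+1)}\rangle.$$

For (ii), use downward induction with $\beta'-\beta=A'^\top(\delta'-\delta)+(A'-A)^\top\delta$ and $\delta'-\delta=s'\odot(\beta'-\beta)+(s'-s)\odot\beta$. ∎

### A.2. First and Second Differences in the Mask

**Lemma 2.** *Under the assumptions of Theorem 2, for every mask, the matrices $(\Delta_af_j^{(\mu)})_{j,a}$ for $\mu\le\nu$ and $(\Delta_ag_j^{(\mu)})_{j,a}$ for $\mu<\nu$ have norm at most $C$. Moreover, $F=f_i^{(\nu)}(x)$ satisfies*

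$$\|(\Delta_a\Delta_bF)_{a,b}\|+\max_a|\Delta_aF|\le C\kappa(z).$$

*Proof.* The operator norm bounds all row and column norms. It does not decrease when a matrix is replaced by a nonnegative one that dominates it entrywise. Furthermore, Cauchy–Schwarz in each row gives

$$|X_{rb}|\le|U_{rb}V_{rb}|\ \text{ for all } r,b\quad\Longrightarrow\quad\|X\|\le\max_r\|U_{r\cdot}\|\,\max_b\|V_{\cdot b}\|. \tag{6}$$

Fix a layer and omit its superscript. Put $J_{ja}=\Delta_af_j$ and $H_{jab}=\Delta_a\Delta_bf_j$. The array $H$ is symmetric in $a,b$, and we regard it as a matrix with rows $(j,a)$ and columns $b$. We prove $\|J\|,\|H\|\le C$ by induction over the layers. Both vanish in layer $1$. Assume the bounds in the current layer.

*First differences.* Let $\psi_j(t)=\phi(f_j+t)-\phi(f_j)-\phi'(f_j)t=O(t^2)$. Let $\Xi_{ja}=\sigma_j$ if $a$ is neuron $j$ of this layer, and $\Xi_{ja}=0$ otherwise. Since $f_j$ does not depend on $z_j$,

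$$\Delta_ag_j=s_jJ_{ja}+r_{ja},\qquad r_{ja}=z_j\psi_j(J_{ja})+\phi(f_j)\Xi_{ja}. \tag{7}$$

By (6), any matrix with entries $O(J_{ja}^2)$ has norm at most $C$. Hence so do $(r_{ja})$ and $(\Delta_ag_j)$, and also

$$Y_{ja}:=\Delta_a\phi(f_j)=\phi'(f_j)J_{ja}+O(J_{ja}^2),\qquad\Psi_{ja}:=\psi_j'(J_{ja})=\phi''(f_j)J_{ja}+O(J_{ja}^2).$$

*Second differences.* For all $a,b$, including $a=b$,

$$\Delta_a\Delta_bg_j=z_j\Delta_a\Delta_b\phi(f_j)+\Xi_{ja}Y_{jb}+Y_{ja}\Xi_{jb}-2\sigma_j\phi(f_j)\Xi_{ja}\Xi_{jb}.$$

Write $u=J_{ja}$, $v=J_{jb}$, $w=H_{jab}$ and $\psi=\psi_j$. Then

$$\Delta_a\Delta_b\phi(f_j)=\phi'(f_j)w+\psi(u+v+w)-\psi(u)-\psi(v).$$

We have $\psi'(u+v)=\psi'(u)+\psi'(v)+O(|uv|)$ and $|uvw|\le u^2v^2+w^2$, so

$$\psi(u+v+w)-\psi(u+v)=(\psi'(u)+\psi'(v))\,w+O(u^2v^2+w^2).$$

Integrating $\psi''(t+t')=\psi''(t)+\psi''(t')-\psi''(0)+O(|tt'|)$ over $t$ from $0$ to $u$ and $t'$ from $0$ to $v$ gives

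$$\psi(u+v)-\psi(u)-\psi(v)=\psi'(u)v+u\psi'(v)-\psi''(0)uv+O(u^2v^2).$$

Therefore $\Delta_a\Delta_bg_j=s_jH_{jab}+r_{jab}$, where $r_{jab}$ is a sum of boundedly many terms of the following types, with $\|U\|,\|V\|\le C$:

$$\text{(I) } U_{ja}V_{jb},\qquad\text{(II) } U_{ja}H_{jab}\ \text{ or }\ U_{jb}H_{jab},\qquad\text{(III) } O(J_{ja}^2J_{jb}^2+H_{jab}^2).$$

Each has norm at most $C$ as a matrix with rows $(j,a)$. For (I) and a unit vector $\xi$, we have $\sum_{j,a}U_{ja}^2(V\xi)_j^2\le\|U\|^2\|V\|^2$. The term $U_{ja}H_{jab}$ rescales the rows of $H$ by bounded factors. The terms $U_{jb}H_{jab}$ and $H_{jab}^2$ are covered by (6), and $J_{ja}^2J_{jb}^2$ is of type (I). Applying the next matrix $A$ in the index $j$ costs a factor $M$. This closes the induction.

*The factor $\kappa$.* By Lemma 1(i), $\Delta_a\Delta_bF=\sum_{\mu<\nu}\sum_j\beta_j^{(\mu)}r_{jab}^{(\mu)}$. Type (I) contributes $U^\top\operatorname{diag}(\beta)V$, of norm at most $C\kappa$. For type (II) and a unit vector $\xi$, Cauchy–Schwarz in $j$ gives

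$$\sum_a\Big(\sum_j\beta_jU_{ja}(H\xi)_{ja}\Big)^2\le\kappa^2\|U\|^2\|H\|^2,$$

and the other term of this type is the transpose. In type (III), the first part is dominated by a contribution of type (I) with $|\beta|$ in place of $\beta$. The second is dominated by a constant times $(\sum_j|\beta_j|H_{jab}^2)_{a,b}$. This matrix is symmetric and nonnegative, so its norm is at most its largest column sum, which is at most $\kappa\|H\|^2$.

This proves the matrix bound. The bound on $\Delta_aF$ follows from $\Delta_a\Delta_aF=-2\Delta_aF$. ∎

### A.3. Proof of Theorem 2

Let $D_a=\sigma_a\Delta_a$, so that $D_aU$ does not depend on $z_a$. Let $T_\rho$ be the Markov operator that keeps each entry with probability $\rho$ and resamples it otherwise, and put $\mathcal R=\int_0^1T_\rho\,d\rho$. Checking on the orthogonal basis $\prod_{a\in S}(z_a-q)$, $S\subset\mathcal I$, one finds

$$D_bT_\rho=\rho\,T_\rho D_b,\qquad\operatorname{Cov}(U,V)=pq\,\mathbf E\langle DU,\mathcal RDV\rangle. \tag{8}$$

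Write $\bar F_\theta=F=(F_1,\dots,F_m)$. The matrix $D^2F_r=(D_aD_bF_r)$ is obtained from $(\Delta_a\Delta_bF_r)$ by deleting the diagonal and conjugating with $\operatorname{diag}(\sigma_a)$. Lemma 2 thus gives, for every mask,

$$\|DF_r\|+\|\mathcal RDF_r\|\le C,\qquad\|DF_r\|_\infty+\|D^2F_r\|\le C\kappa.$$

Put $u=DF_s$, $v=\mathcal RDF_r$ and $\Gamma_{rs}=pq\langle u,v\rangle$. By (8), $\mathbf E\Gamma_{rs}=\operatorname{Cov}(F_r,F_s)$. Resampling entry $b$ changes $\langle u,v\rangle$ by at most $|\langle D_bu,v\rangle|(Z)+|\langle u,D_bv\rangle|(Z^{(b)})$. By (T1), (8) and Jensen's inequality,

$$\operatorname{Var}\Gamma_{rs}\le\mathbf E\|(D^2F_s)v\|^2+\mathbf E\Big\|\Big(\int_0^1\rho\,T_\rho D^2F_r\,d\rho\Big)u\Big\|^2\le C\bar\kappa^2.$$

Let $G:\mathbb R^m\to\mathbb R$ have a gradient that is bounded by $B$ and $B$-Lipschitz. Then $D_aG(F)=\sum_s\partial_sG(F)D_aF_s+O(B\|D_aF\|^2)$, and $\sum_a\|D_aF\|^2|\mathcal RD_aF_r|\le C\kappa$. Inserting this into (8) and using the variance bound yields

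$$\Big|\mathbf E\,F_rG(F)-\sum_s\operatorname{Cov}(F_r,F_s)\,\mathbf E\,\partial_sG(F)\Big|\le CB\bar\kappa. \tag{9}$$

Let $\varphi$ be a test function for $d_3$, and let $X_t=\sqrt t\,F+\sqrt{1-t}\,N_\theta$ with $N_\theta$ independent of $F$. Gaussian integration by parts gives

$$\frac{d}{dt}\mathbf E\varphi(X_t)=\frac1{2\sqrt t}\sum_r\mathbf E\,F_r\partial_r\varphi(X_t)-\frac12\sum_{r,s}\operatorname{Cov}(F_r,F_s)\,\mathbf E\,\partial_r\partial_s\varphi(X_t).$$

Apply (9) to $G(y)=\mathbf E\,\partial_r\varphi(\sqrt t\,y+\sqrt{1-t}\,N_\theta)$, for which $B\le C\sqrt t$. The derivative is at most $C\bar\kappa$ in absolute value, which proves the bound on $d_3$.

For $m=1$, the Wasserstein distance of $X=F/\sigma$ from $\mathcal N(0,1)$ is at most $\sup|\mathbf E[XG_0(X)-G_0'(X)]|$ over $G_0$ with $|G_0'|\le1$ and $G_0'$ 2-Lipschitz (Chen et al., 2011, Lemma 2.4). Apply (9) to $G(y)=G_0(y/\sigma)$ and use $\sigma\le C$. The tail bound follows from (T1) and Lemma 2. ∎

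## B. Central Limit Theorem for Trained Neural Networks

Let $\Omega_0$ be the event that $\|W_0^{(\mu)}\|,\|b_0^{(\mu)}\|\le C\sqrt n$ for all $\mu$. It holds w.h.p. by (T3). On $\Omega_0$, for $\|\theta-\theta_0\|\le\sqrt n$, $x\in\mathcal X$ and every mask, (1) gives

$$\|A^{(\mu)}\|\le C\quad(\mu\ge2),\qquad\|g^{(\mu)}\|\le C\sqrt{h_\mu}\quad(\mu\ge0). \tag{10}$$

We freely take union bounds over polynomially many events. By Markov's inequality, an event that holds w.h.p. jointly in $(\theta_0,Z)$ has mask probability at least $1-1/n$, w.h.p. in $\theta_0$.

### B.1. The Network at Initialization

Consider two passes $(x,Z)$ and $(x',Z')$ at $\theta_0$, where $x,x'\in\mathcal X$ and $Z'$ is either $Z$ or an independent copy. Let $Q^{(\nu)}$ be the $2\times2$ matrix with entries $1+\langle g,g'\rangle/h_{\nu-1}$, where $g,g'$ range over the two vectors $g^{(\nu-1)}$. Let $\bar Q^{(\nu)}$ have diagonal $K^{(\nu)}(x,x),K^{(\nu)}(x',x')$. Its off-diagonal entry is $K^{(\nu)}(x,x')$ for shared masks and $\tilde K^{(\nu)}(x,x')$ for independent masks. Put $\tau_n=(\log n/n)^{1/2}$ for regular $\phi$, and $\tau_n=(\log n/n)^{2^{-k}}$ otherwise.

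**Lemma 3.** *W.h.p. jointly in $(\theta_0,Z,Z')$, we have $\|Q^{(\nu)}-\bar Q^{(\nu)}\|\le C\tau_n$. W.h.p. in $\theta_0$, we have $\mathbf E_{Z,Z'}\|Q^{(\nu)}-\bar Q^{(\nu)}\|^2\le C\tau_n^2$.*

*Proof.* We have $Q^{(1)}=\bar Q^{(1)}$. Given the earlier layers and their masks, the pairs of pre-activations in layer $\nu$ are i.i.d. $\mathcal N(0,Q^{(\nu)})$. If $\|Q^{(\nu)}\|\le C$, then by (T4), $Q^{(\nu+1)}$ is w.h.p. within $C\sqrt{\log n/n}$ of its conditional mean. That mean is the recursion (2) applied to $Q^{(\nu)}$.

For regular $\phi$, the map $\Phi$ is Lipschitz by Gaussian interpolation. For Lipschitz $\phi$, it is $\frac12$-Hölder on bounded sets, because $\|Q^{1/2}-\bar Q^{1/2}\|\le\|Q-\bar Q\|^{1/2}$. Induction proves the first claim.

The same conditioning gives $\mathbf E\|Q^{(\nu)}\|^4\le C$. An exceptional event of probability $Cn^{-P}$ therefore contributes at most $Cn^{-P/2}$ to $\mathbf E\|Q^{(\nu)}-\bar Q^{(\nu)}\|^2$. Markov's inequality gives the second claim. ∎

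For $v\in\mathbb R^h$, let $[v]=\inf\{\lambda>0:h^{-1}\sum_je^{v_j^2/\lambda^2}\le2\}$. This norm is monotone in each $|v_j|$, and it satisfies $\|v\|_\infty\le[v]\sqrt{\log 2h}$ and $\|v\|_4^4\le2h[v]^4$. Call a mask *flat* at $x$ if, at $\theta_0$, for all hidden layers and all target neurons,

$$[\phi(f^{(\mu)})]\le C_0,\qquad[\sqrt n\,\beta^{(\mu)}]\le C_0. \tag{11}$$

**Lemma 4.** *For each $x\in\mathcal X$, w.h.p. jointly in $(\theta_0,Z)$, the mask is flat for a suitable constant $C_0$.*

*Proof.* A standard Gaussian $\xi\in\mathbb R^h$ with $h\ge n$ has $[\xi]\le C$ w.h.p. To see this, choose $\lambda$ so that $e^{\xi_1^2/\lambda^2}$ has mean at most $3/2$ and a finite moment of order $2P$. The average of $h$ copies has central moment of order $2P$ at most $Ch^{-P}$, and Markov's inequality applies. Since $f^{(\mu)}=(Q_{11}^{(\mu)})^{1/2}\xi$ for such a vector $\xi$, Lemma 3 gives the first bound in (11).

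For the second we use Gaussian conditioning, as in Bolthausen (2014). Let $g=g^{(\mu)}$, $A=A_0^{(\mu+1)}$ and $\delta=\delta^{(\mu+1)}$. Lemma 3 gives $\|g\|\ge c\sqrt n$ w.h.p., because $\phi\not\equiv0$ and $K^{(\mu)}(x,x)\in[1,C]$.

Condition on the mask and on all parameters other than $A$. Let $\Pi$ project onto the span of $g$, let $A^*$ be an independent copy of $A$, and put $\tilde A=A(\mathrm{Id}-\Pi)+A^*\Pi$. Then $\tilde A$ has the law of $A$. It is independent of $Ag$, and hence of $\delta$. Now

$$\beta^{(\mu)}=\tilde A^\top\delta+\Pi(A-A^*)^\top\delta.$$

The first term has the form $\|\delta\|\xi/\sqrt{h_\mu}$ with $\xi$ standard Gaussian. The second is w.h.p. a bounded multiple of $g/\|g\|$, and $[g]\le C$. ∎

### B.2. Regular Activations

Write $\eta=\varepsilon\sqrt{\log(e/\varepsilon)}$.

**Lemma 5.** *Assume $\Omega_0$ and let $\phi$ be regular. Let $x,x'\in\mathcal X$ with $\|x'-x\|\le\varepsilon$, let $\|\theta-\theta_0\|\le\varepsilon\sqrt n$, and let $z$ be flat at $x$. Mark quantities at $(\theta,x')$ by a prime, and leave those at $(\theta_0,x)$ unmarked. Then every pre-activation $F=f_i^{(\nu)}$ satisfies*

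$$\kappa'(z)\le C\big(\sqrt{\log n/n}+\eta\big),\qquad\|(\Delta_aF'-\Delta_aF)_a\|\le C\eta.$$

*Proof.* By (1) and (10), $\|f'-f\|\le C\varepsilon\sqrt n$ in every layer. Put $\zeta_j=\min(1,|f_j'-f_j|)$. Splitting the indices according to whether $n\beta_j^2\le t$, and using (11), we get

$$\|\zeta\odot\beta\|^2\le Ct\varepsilon^2+Ce^{-t/(2C_0^2)}.$$

The choice $t=4C_0^2\log(e/\varepsilon)$ gives $\|\zeta\odot\beta\|\le C\eta$. Since $|s_j'-s_j|\le C\zeta_j$, Lemma 1(ii) gives $\|\beta'-\beta\|\le C\eta$. Together with (11), this proves the first claim.

We prove the second by induction on $\nu$, for all neurons at once. For $\nu=1$ both differences vanish. Lemma 1(i) and (7) give $(\Delta_aF)_a=\sum_{\mu<\nu}r^{(\mu)\top}\beta^{(\mu)}$. As $\|r'\|\le C$, we have $\|r'^\top(\beta'-\beta)\|\le C\eta$. It remains to bound $(r'-r)^\top\beta$.

The remainder $\phi(u+t)-\phi(u)-\phi'(u)t$ and its derivative in $u$ are $O(t^2)$, while its derivative in $t$ is $O(|t|)$. Hence

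$$|r_{ja}'-r_{ja}|\le C\zeta_j\big(J_{ja}^2+|\Xi_{ja}|\big)+C\big(|J_{ja}|+|J_{ja}'|\big)|J_{ja}'-J_{ja}|.$$

Use (6) for the first term and Cauchy–Schwarz in $j$ for the second. This gives

$$\|(r'-r)^\top\beta\|\le C\|\zeta\odot\beta\|+C\Big(\sum_j\beta_j^2\,\|J_{j\cdot}'-J_{j\cdot}\|^2\Big)^{1/2},$$

which is at most $C\eta$ by the induction hypothesis. ∎

*Proof of Theorem 1(b).* We may assume $\varepsilon\ge1/n$. Take a $1/n$-net of $\mathcal X$ with at most $Cn^d$ points. By Lemma 4, w.h.p. the flat masks have probability at least $1-1/n$ at every net point.

For net points $x,x'$, let $S=\operatorname{Cov}_Z(g^{(\nu-1)}(x),g^{(\nu-1)}(x'))$ at $\theta_0$. This matrix is independent of $W_0^{(\nu)}$. W.h.p. we have $\|S\|\le C$, by (T1) and Lemma 2, and $|\operatorname{tr}S/h_{\nu-1}-\Sigma^{(\nu)}(x,x')|\le C\tau_n$, by Lemma 3. With $w_i$ the rows of $W_0^{(\nu)}$, (T4) gives w.h.p., for all $i,i'$ and all net points,

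$$\operatorname{Cov}_Z\big(f_i^{(\nu)}(x),f_{i'}^{(\nu)}(x')\big)=\frac{w_i^\top Sw_{i'}}{h_{\nu-1}}=\mathbf 1\{i=i'\}\,\Sigma^{(\nu)}(x,x')+O(\tau_n). \tag{12}$$

Fix $\theta_0$ in these events and in $\Omega_0$. The rest of the argument is deterministic. Given $\theta$ and a query, let $\bar F^0$ be the fluctuation at $\theta_0$ with each input moved to a nearest net point. Use Lemma 5 on masks that are flat at these $m$ points. On the remaining masks use Lemma 2 and $\kappa\le C$. With (T1), we obtain

$$\bar\kappa\le C(\tau_n+\eta),\qquad\mathbf E_Z\|\bar F_\theta-\bar F^0\|^2\le C(\eta^2+1/n).$$

The second bound also holds for $\theta=\theta_0$, which controls the second term of $\operatorname{err}(\theta)$.

Since $\Sigma^{(\nu)}$ is Lipschitz on $\mathcal X^2$, the second bound and (12) show that the covariances of $N_\theta$ and $N_\Sigma$ differ by at most $C(\tau_n+\eta)$. Gaussian interpolation gives the same bound for $d_3(N_\theta,N_\Sigma)$, and Theorem 2 gives it for $d_3(\bar F_\theta,N_\theta)$. ∎

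### B.3. Lipschitz Activations

Theorem 1(a) follows from the next two lemmas and the triangle inequality. The first uses the random projection argument of Diaconis & Freedman (1984), combined with concentration as in Meckes (2012).

**Lemma 6.** *For a fixed query, almost surely $d_3(\bar F_{\theta_0},N_\Sigma)\to0$.*

*Proof.* Fix $t\in\mathbb R^m$, and let $\bar g=g^{(\nu-1)}-\mathbf E_Zg^{(\nu-1)}$ and $h=h_{\nu-1}$. Then

$$\langle t,\bar F_{\theta_0}\rangle=\langle W_0^{(\nu)},Y(Z)\rangle_F,\qquad Y(z)=h^{-1/2}\sum_rt_r\,e_{i_r}\bar g(x_r,z)^\top.$$

Expand $\langle\bar g(x,Z),\bar g(x',Z')\rangle/h$ into four terms. By Lemma 3 and Jensen's inequality, each of the three terms that contain a mean is, up to its sign, within $C\tau_n$ of $\tilde K^{(\nu)}(x,x')-1$ in $L^2$ over the masks. Lemma 3 applies directly to the fourth. Hence w.h.p., with $Z'$ independent of $Z$,

$$\mathbf E_Z\big|\|Y(Z)\|_F^2-\operatorname{Var}\langle t,N_\Sigma\rangle\big|\le C\tau_n,\qquad\mathbf E_{Z,Z'}\langle Y(Z),Y(Z')\rangle_F^2\le C\tau_n^2.$$

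The last expectation is the squared Frobenius norm of $\mathbf E_Z\,Y\otimes Y$, so this operator has norm at most $C\tau_n$. Therefore $W\mapsto\mathbf E_Ze^{\mathrm i\langle W,Y\rangle_F}$ is $C\sqrt{\tau_n}$-Lipschitz. Its Gaussian mean is $\mathbf E_Ze^{-\|Y\|_F^2/2}$, and $Y$ is independent of $W_0^{(\nu)}$.

By (T3) and Borel–Cantelli, the characteristic function of $\bar F_{\theta_0}$ at $t$ converges almost surely to that of $N_\Sigma$. By Fubini's theorem, almost surely this holds for almost every $t$, which implies weak convergence. ∎

**Lemma 7.** *Fix $\nu,i,x,R$, and let $G(z)=f_i^{(\nu)}(x;\theta,z)-f_i^{(\nu)}(x;\theta_0,z)$. Almost surely, $\sup_{\|\theta-\theta_0\|\le R}\operatorname{Var}_ZG\to0$.*

*Proof.* We show that $G$ nearly agrees on typical masks that are close to each other, and then apply (T2). Fix $\omega\in(0,1)$. Constants $C$ may depend on $R$ but not on $\omega$, and all $o(\cdot)$ terms are uniform in $\theta$ and in the masks.

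*Good masks.* For $\rho>0$, let $\mathcal E$ be the Borel set of $u$ such that

$$|\phi(u+t)-\phi(u)-\phi'(u)t|\le\omega|t|\qquad\text{for all }|t|\le\rho.$$

If $u,v\in\mathcal E$ and $|u-v|\le\rho$, then $|\phi'(u)-\phi'(v)|\le2\omega$. As $\rho\downarrow0$, the set $\mathcal E$ increases to a set of full Lebesgue measure. We can therefore fix $\rho$ so that its complement has mass at most $\omega$ under every centered Gaussian with variance in $[1,C]$.

Call a mask *good* if it is flat and, at $\theta_0$, at most $2\omega h_\mu$ pre-activations of each hidden layer lie outside $\mathcal E$. By Lemmas 3 and 4, (T4) and Borel–Cantelli, almost surely $\Omega_0$ holds for large $n$ and $\mathbf P_Z(\text{good})\to1$.

*An exact formula.* Let primes refer to $\theta$, and put $u=f'-f$ in each layer. Define secant slopes $\hat s_j=z_j(\phi(f_j')-\phi(f_j))/u_j$, with $\hat s_j=s_j$ if $u_j=0$. Let $\hat\delta$ be given by (5) with the matrices $A_0$ and the slopes $\hat s$. Lemma 1(i), with $r=0$, gives

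$$G=\sum_{\mu\le\nu}\langle\hat\delta^{(\mu)},y^{(\mu)}\rangle,\qquad y^{(\mu)}=(A^{(\mu)}-A_0^{(\mu)})\,g'^{(\mu-1)}+b^{(\mu)}-b_0^{(\mu)}.$$

By (10), $\|y^{(\mu)}\|$, $\|u^{(\mu)}\|$ and $|G|$ are at most $C$ for every mask.

*Nearby good masks.* Let $z,\tilde z$ be good and differ in at most $n^{2/3}$ entries. Flatness gives $\|\phi(f)\|_\infty\le C\sqrt{\log n}$. Hence, by (1), the vectors $f$ and $g$ change by at most $Cn^{1/3}\sqrt{\log n}$ in norm between $z$ and $\tilde z$. As $\|g'-g\|\le C$, it follows that $\|y(z)-y(\tilde z)\|=o(1)$.

It also follows that all but $C\omega n+o(n)$ indices $j$ of a hidden layer satisfy

$$z_j=\tilde z_j,\qquad f_j(z),f_j(\tilde z)\in\mathcal E,\qquad|f_j(z)-f_j(\tilde z)|,\ |u_j(z)|,\ |u_j(\tilde z)|\le\rho.$$

For these indices, both $\hat s_j(z)$ and $\hat s_j(\tilde z)$ are within $3\omega$ of $s_j(z)$. For either choice of $\hat s$ and large $n$, flatness therefore gives

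$$\|(\hat s-s(z))\odot\beta(z)\|\le\|\hat s-s(z)\|_4\,\|\beta(z)\|_4\le C\omega^{1/4}.$$

By Lemma 1(ii), both $\hat\delta(z)$ and $\hat\delta(\tilde z)$ are within $C\omega^{1/4}$ of $\delta(z)$. Thus $|G(z)-G(\tilde z)|\le C\omega^{1/4}$ for large $n$.

*Concentration.* Let $G_*$ be a median of $G$. For large $n$, the good masks with $G\le G_*$ have probability at least $1/4$, and so do those with $G\ge G_*$. By (T2), with probability $1-o(1)$ the mask $Z$ is good and within distance $n^{2/3}$ of both sets. In that case $|G(Z)-G_*|\le C\omega^{1/4}$. Since $|G|\le C$, we get $\operatorname{Var}_ZG\le C\omega^{1/2}+o(1)$. Now let $\omega\to0$ along a sequence. ∎

### B.4. Proof of Corollary 1

This is the usual displacement estimate of the tangent kernel regime (Jacot et al., 2018). The gradients of an output with respect to $W^{(\mu)}$ and $b^{(\mu)}$ are $\delta^{(\mu)}g^{(\mu-1)\top}/\sqrt{h_{\mu-1}}$ and $\delta^{(\mu)}$. On $\Omega_0$, (10) bounds their norms by $C$ as long as $\|\theta_t-\theta_0\|\le\sqrt n$. By induction, $\|\theta_t-\theta_0\|\le CT$ throughout training whenever $CT\le\sqrt n$.

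For gradient flow, $\int_0^T\|\dot\theta_t\|_2^2\,dt\le\mathcal L(\theta_0)$, so $\|\theta_T-\theta_0\|\le\sqrt{T\mathcal L(\theta_0)}$. Theorem 1 and Borel–Cantelli complete the proof. ∎

## C. On Feature Learning

*Proof of Theorem 3(a).* We use a leave-one-out comparison of training trajectories, in the manner of Ma et al. (2020). Write $X\prec Y$ if w.h.p. $X\le C(\log n)^\gamma Y$ for some $\gamma$ depending only on $k$ and the number of steps.

Start (5) from $\delta^{(k+1)}=\nabla\ell_t(n^{-1/2}f^{(k+1)})$. Then (4) reads

$$W_{t+1}^{(\mu)}-W_t^{(\mu)}=-\lambda\sqrt{n/h_{\mu-1}}\;\delta^{(\mu)}g^{(\mu-1)\top},\qquad b_{t+1}^{(\mu)}-b_t^{(\mu)}=-\lambda\sqrt n\,\delta^{(\mu)}. \tag{13}$$

Since $\phi$ is bounded, induction on $t$ shows that on $\Omega_0$, for $\mu\ge2$, we have $\|A_t^{(\mu)}\|\le C$ and every column of $A_t^{(\mu)}-A_0^{(\mu)}$ has norm at most $C/\sqrt n$.

For a hidden neuron $a=(\mu,j)$, let $v_a$ be column $j$ of $A_0^{(\mu+1)}$. Let $\theta_t^a$ be the trajectory started from $\theta_0$ with this column set to zero, and mark its quantities by a superscript $a$. It obeys the same bounds and is independent of $v_a$. We claim that

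$$\max_a\|(\theta_t-\theta_0)-(\theta_t^a-\theta_0^a)\|\prec1. \tag{14}$$

This is trivial for $t=0$. Assume it at time $t$. In layers $2,\dots,k+1$, the difference $A_t-A_t^a$ then has norm $\prec n^{-1/2}$, apart from the term $v_ae_j^\top$ in the layer following $a$.

Consider a training pass at time $t$, or a pass for the query with a fresh mask. By (1), $\|f-f^a\|\prec1$ and $\|g-g^a\|\prec1$ in every layer, uniformly in $a$. We show by downward induction over the layers that

$$\max_a\|\delta^{(\mu)}-\delta^{a,(\mu)}\|\prec n^{-1/2},\qquad\|\beta^{(\mu)}\|_\infty\prec n^{-1/2}. \tag{15}$$

In the top layer only the first bound is needed. It holds because $\nabla\ell_t$ is Lipschitz, or because both vectors equal $e_i$. Suppose it holds in layer $\mu+1$. For $a=(\mu,j)$,

$$|\langle v_a,\delta^{(\mu+1)}\rangle|\le|\langle v_a,\delta^{a,(\mu+1)}\rangle|+C\|\delta^{(\mu+1)}-\delta^{a,(\mu+1)}\|\prec n^{-1/2}, \tag{16}$$

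because the first inner product on the right is conditionally Gaussian with variance $\|\delta^{a,(\mu+1)}\|^2/h_\mu$. Together with the column bound on $A_t-A_0$, this proves the second part of (15).

For any $a$, we have $\beta-\beta^a=A_t^{a\top}(\delta-\delta^a)+(A_t-A_t^a)^\top\delta$. This has norm $\prec n^{-1/2}$, where (16) handles the removed column. Finally,

$$\|\delta^{(\mu)}-\delta^{a,(\mu)}\|\le C\|\beta-\beta^a\|+C\|\beta\|_\infty\|f-f^a\|\prec n^{-1/2}.$$

This proves (15). Inserting it into (13) gives (14) at time $t+1$.

For the query, (15) says that $\kappa(Z)\prec n^{-1/2}$ jointly in the parameters and the mask. Since $\kappa\le C$ on $\Omega_0$, Markov's inequality gives $\bar\kappa\prec n^{-1/2}$. Now apply Theorem 2. ∎

*Proof of Theorem 3(b).* Let $B_\mu(A,s)$ be the matrix whose row $i$ is the vector $\beta^{(\mu)}$ of (5) for target neuron $i$. It is a product of the matrices $A^{(\nu)},\dots,A^{(\mu+1)}$ and diagonal slope matrices. Define the norm $\|B\|_*=(\sum_i\max_jB_{ij}^2)^{1/2}\le\|B\|_F$. The sensitivities $\kappa_i$ of the neurons satisfy, for every input and mask,

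$$\sum_i\kappa_i(z)^2\le\sum_{\mu<\nu}\sup_s\|B_\mu(A,s)\|_*^2.$$

On $\Omega_0$, replacing one factor at a time gives

$$\|B_\mu(A,s)-B_\mu(A_0,s)\|_F\le Cn^{-1/2}\sum_{\mu'=2}^\nu\|W^{(\mu')}-W_0^{(\mu')}\|_F.$$

By Theorem 2, it remains to show that w.h.p. $\sup_s\|B_\mu(A_0,s)\|_*\le C\sqrt{\log n}$.

Condition on the layers below $\nu$, with the norm bounds of $\Omega_0$. For fixed $s$, we have $B_\mu(A_0,s)=W_0^{(\nu)}X$ with a fixed matrix $X$ of norm at most $C/\sqrt n$. Its entries are Gaussian with variance at most $C/n$, so $\mathbf E\|B_\mu\|_*^2\le C\log n$. By (T3), $\|B_\mu\|_*$ exceeds $C\sqrt{\log n}+t$ with probability at most $2e^{-cnt^2}$.

The slopes admit a $1/n$-net in the maximum norm with at most $e^{Cn\log n}$ points. A union bound, with $t$ a large multiple of $\sqrt{\log n}$, covers this net. On $\Omega_0$, moving $s$ to a nearest net point changes $B_\mu$ by at most $C/\sqrt n$ in Frobenius norm. ∎

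## D. On the Boundary Cases

*Proof of Proposition 1.* In layer $2$, the fluctuation of neuron $i$ is

$$\bar f_i=\sum_jc_{ij}(z_j^{(1)}-q),\qquad c_{ij}=w_{ij}^{(2)}\phi(f_j^{(1)})/\sqrt{h_1}.$$

At $\theta_0$, almost surely $w_{11}^{(2)}$ and $f_1^{(1)}$ are $O(\sqrt{\log n})$, so $c_{11}\to0$. Changing $b_1^{(1)}$ and $w_{11}^{(2)}$ affects $\bar f_1$ only through $c_{11}$. If the change makes $c_{11}\to c_*\neq0$, then by Lemma 6 the limit of $\bar f_1$ is $N_\Sigma+c_*(z-q)$, with an independent Bernoulli variable $z$. Its characteristic function has complex zeros, so it is not Gaussian.

(i) Choose $u$ with $\phi(u)\ne0$, and shift $b_1^{(1)}$ so that $f_1^{(1)}=u$. Increase $w_{11}^{(2)}$ by $\varepsilon\sqrt{h_1/\Lambda}$. Then $c_*=\varepsilon\phi(u)/\sqrt\Lambda$.

(ii) Increase both $b_1^{(1)}$ and $w_{11}^{(2)}$ by $\varepsilon(h_1/\Lambda)^{1/4}$. Then $c_*=\varepsilon^2/\sqrt\Lambda$.

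(iii) Condition on the first layer, where w.h.p. $\sum_j\phi(f_j^{(1)})^2\ge cn$. The variances $V_i=pq\sum_jc_{ij}^2$ are then i.i.d., with standard deviation of order $n^{-1/2}$. By the Berry–Esseen theorem, their standardized distribution function is within $Cn^{-1/2}$ of the normal one. For small $c$ and large $n$, each $V_i$ therefore exceeds its mean by $c\sqrt{\log n/n}$ with probability at least $n^{-1/4}$, and likewise falls below it. So w.h.p. two of the $V_i$ differ by at least $c\sqrt{\log n/n}$.

W.h.p. every row of $W_0^{(2)}$ satisfies $[w_i]\le C$. Hence $V_i\le C$, and replacing the summands by Gaussians one at a time gives

$$|\mathbf E_Z\cos\bar f_i-e^{-V_i/2}|\le C\sum_j|c_{ij}|^3\le Cn^{-1/2}.$$

The test function $\cos$ now proves the first claim for one of the two neurons.

For the second claim, multiply $W_0^{(2)}$ by $1+c\varepsilon$. On $\Omega_0$, this stays within distance $\varepsilon\sqrt n$ if $c$ is small. Theorem 1(b) at $\theta_0$ gives

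$$\mathbf E_Z\cos\bar F_\theta=e^{-(1+c\varepsilon)^2\Sigma^{(2)}(x,x)/2}+O\big(\sqrt{\log n/n}\big),$$

and the claim follows because $\Sigma^{(2)}(x,x)>0$. ∎
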